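# The exact variance condition for consistent estimation in the data kernel perspective space

Claude

*Autonomous unpublished manuscript*

## Abstract

The data kernel perspective space represents generative models by a raw stress embedding of their mean responses. Acharyya, Trosset, Priebe and Helm gave a condition on the response variances for its consistent estimation. We determine how far that condition can be improved. Suppose that $n$ models answer $m$ queries $r$ times each, and that model $i$ has average response variance $\bar\gamma_i$. Under mild regularity, the embedding of a growing collection is consistent in measure if and only if
$$\eta=\frac1n\sum_{i=1}^n\min\Big\{1,\frac{\bar\gamma_i}{mr}\Big\}\longrightarrow0 .$$
The earlier condition is neither necessary nor, in general, sufficient. When the true geometry is $d$-dimensional, $\eta$ is also the minimax risk up to absolute constants. The truncation at $1$ appears because raw stress, although a least squares criterion, limits the influence of an outlying model. A fraction $\varepsilon$ of arbitrary models distorts a $d$-dimensional collection by $O(\varepsilon)$. For general metrics the bound is $O(\varepsilon^{2/3})$, and examples show that both exponents are optimal.

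## 1 Introduction

Generative models can be compared without access to their weights. One collects their responses to common queries, averages the embedded responses, and applies multidimensional scaling to the resulting distances. The output is the *data kernel perspective space* (DKPS). Acharyya, Trosset, Priebe and Helm [1] study its consistency under the raw stress criterion. Their condition is that $\bar\gamma_i=o(r)$ for each model $i$, and they conclude that the number of models may grow at any speed.

In this paper we replace that condition by one that is necessary and sufficient. Necessity holds for every limiting geometry, not only for a worst case. Sufficiency allows $o(n)$ models to have arbitrarily large variance, even though these models then dominate the criterion being minimized.

Our work belongs to two lines of research. The first concerns the stability of multidimensional scaling. Trosset and Priebe [2], on which [1] rests, assume uniformly bounded dissimilarities. The concentration bounds of [3] for the DKPS use classical scaling and uniformly bounded variances. Minimax results for classical scaling [4] impose moment conditions on the noise. The perturbation bound of [5] for squared-distance stress requires the total squared error to be small. None of these covers unrestricted errors in a subset of the objects. The second line is robust multidimensional scaling [6, 7, 8]. It starts from the sensitivity of stress to corrupted *entries*, and either changes the criterion or removes entries that break the triangle inequality. In the DKPS an error corrupts a *model*, and the triangle inequality survives. We show that this is enough to make the unmodified criterion robust.

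Section 2 fixes notation and Section 3 describes the setting. Section 4 states the main results, Section 5 gives the examples, and Section 6 discusses limitations. All proofs are in the Appendix.

**Contribution.** We give the exact variance condition for consistency of the estimator of [1], a matching lower bound for all estimators, and the exact order of the influence of badly measured models on the rest.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for Euclidean and Hilbert norms, and $u(w)=w/|w|$ with $u(0)=0$. A configuration $x=(x_i)$ has distance matrix $\rho(x)_{ij}=|x_i-x_j|$. For nonempty $S\subset[n]$, put
$$\langle A,B\rangle_S=\frac1{|S|^2}\sum_{i,j\in S}A_{ij}B_{ij},\qquad \|A\|_S^2=\langle A,A\rangle_S .$$
The *density* of $S$ is $|S|/n$, and $\operatorname{av}_i$ denotes the average over $i\in S$. The matrix of ones is $\mathbf 1$. Metrics may assign distance zero to distinct indices. Our loss is
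$$L(A,B)=\frac1{n^2}\sum_{i,j=1}^n\min\{1,(A_{ij}-B_{ij})^2\}.$$
Its square root satisfies the triangle inequality. Convergence in $L$ is convergence in measure over pairs. For uniformly bounded arrays it is equivalent to convergence in every finite power mean.

### 2.2 Multidimensional scaling by raw stress embedding

**Finite sample size.** $\mathrm{MDS}(D)$ is the set of configurations $x\in(\mathbb R^d)^n$ that minimize $\|\rho(x)-D\|_{[n]}^2$.

**Infinite sample size.** Let $P$ be a probability measure on a compact subset $\mathcal M$ of a Hilbert space. For a probability measure $\pi$ on $\mathcal M\times\mathbb R^d$ with first marginal $P$, put
$$\sigma(\pi)=\iint\big(|x-x'|-|\phi-\phi'|\big)^2\,d\pi(\phi,x)\,d\pi(\phi',x').$$
When $\pi$ is the law of $(\phi,h(\phi))$, this is the continuous raw stress of $h$ in [2].

**Lemma 1.** *The minimum $\sigma_*$ of $\sigma$ is attained. Every minimizer is the law of $(\phi,h(\phi))$ for a bounded Borel map $h$.*

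We call such an $h$ a *population embedding*. It is *unique* if all population embeddings give the same function $|h(\phi)-h(\phi')|$, $P\otimes P$-almost everywhere. The idea of relaxing to measures and then showing that minimizers are maps is due to Murray and Pickarski [9]. We include a short proof for this cost.

## 3 Description of the setting

Each of $n$ models answers each of $m$ queries with $r$ i.i.d. replicates, embedded in $\mathbb R^s$. For model $i$, let $\mu_i$ and $\bar X_i$ be the $m\times s$ matrices of population and sample mean responses. Let $\bar\gamma_i$ be the trace of its response covariance, averaged over the queries. Regarding matrices as vectors, put
$$\theta_i=\frac{\mu_i}m,\qquad z_i=\frac{\bar X_i}m,\qquad \xi_i=z_i-\theta_i,\qquad v_i=\mathbb E|\xi_i|^2=\frac{\bar\gamma_i}{mr}.$$
Thus $\eta=n^{-1}\sum_i\min\{1,v_i\}$. As in [1], set $\Delta_{ij}=|\theta_i-\theta_j|$ and $D_{ij}=|z_i-z_j|$. The estimated DKPS is any measurable choice $\widehat\psi\in\mathrm{MDS}(D)$.

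**Remark 1.** The arguments depend only on $\theta_i$ and $z_i$. Under the normalization $1/\sqrt m$ of [3], they give the same results with $v_i=\bar\gamma_i/r$.

In asymptotic statements $r\to\infty$, $n=n(r)\to\infty$, and $m=m(r)$ is arbitrary. Probabilities are conditional on the models.

**Assumption 1.** The models have latent positions $\phi_1,\phi_2,\dots$ drawn i.i.d. from $P$, and $L(\Delta,\Delta^\infty)\to0$, where $\Delta^\infty_{ij}=|\phi_i-\phi_j|$.

This is an averaged form of Assumption 2 of [1], with Hilbert-valued positions allowed. The next assumption is used only for necessity.

**Assumption 2.** The errors $\xi_1,\dots,\xi_n$ are independent, and $\mathbb E|\xi_i|\ge\kappa\sqrt{v_i}$ for a constant $\kappa\in(0,1]$.

By Hölder's inequality, the moment condition holds when $\mathbb E|\xi_i|^4=O(v_i^2)$. This covers Gaussian responses and independent responses of bounded kurtosis. Some such assumption is needed: noise shared by all models cancels from $D$, and variance carried by very rare responses is never observed.

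## 4 Consistency of estimated model embeddings

### 4.1 A subset of the models

Our main tool describes a stress minimizer on a subset of the models, using only the dissimilarities within that subset.

**Lemma 2.** *Let $D$ be any metric on $[n]$ and let $x\in\mathrm{MDS}(D)$. Let $S$ have density $p>0$, and put $\lambda=(1-p)/p$.*

*(a) For every configuration $y$ on $S$ in $\mathbb R^d$,*
$$\|\rho(x)-D\|_S^2-\|\rho(y)-D\|_S^2\le\lambda\big(\|\rho(y)\|_S^2+2\langle\rho(x),D\rangle_S\big).$$
*In particular, $\|\rho(x)\|_S\le2\|D\|_S/p$.*

*(b) $\langle\rho(x),D\rangle_S\ge p\,\langle\mathbf 1,D\rangle_S^2/4$.*

*(c) For every $k\in[n]$ and $t>0$, $\ n^{-1}\sum_jD_{kj}\,(t-|x_k-x_j|)_+\le t^2/2$.*

By (a) and (b), the remaining models can neither blow up $S$ nor collapse it, however distant they are and even if they form the majority.

### 4.2 Growing set of models

**Theorem 1.** *Suppose Assumption 1 holds. Fix a population embedding $h$ and put $\psi_i=h(\phi_i)$. The following hold for almost every sequence $(\phi_i)$.*

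*(i) If $h$ is unique and $\eta\to0$, then $L(\rho(\widehat\psi),\rho(\psi))\to^P0$.*

*(ii) Under Assumption 2, if $L(\rho(\widehat\psi),\rho(\psi))\to^P0$ along a subsequence, then $\eta\to0$ along that subsequence.*

The limiting geometry need not be $d$-dimensional. Part (i) needs no independence between models or between queries, and part (ii) needs no uniqueness.

### 4.3 A lower bound for all estimators

Fix $n\ge2$, $m$, $r$ and $\Gamma_1,\dots,\Gamma_n\ge0$. Let $\mathcal F$ be the class of collections with independent responses such that $\bar\gamma_i\le\Gamma_i$ for all $i$, and $\Delta$ is realized in $\mathbb R^d$ with diameter at most $1$. On this class the true DKPS has distance matrix $\Delta$.

**Theorem 2.** *Put $\eta_\Gamma=n^{-1}\sum_i\min\{1,\Gamma_i/(mr)\}$. For an absolute constant $C$,*
$$\frac{\eta_\Gamma}{60}\le\inf_{\widehat A}\sup_{\mathcal F}\mathbb E\,L(\widehat A,\Delta)\le\sup_{\mathcal F}\mathbb E\,L(\rho(\widehat\psi),\Delta)\le C\eta_\Gamma ,$$
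*where $\widehat A$ ranges over all estimators based on the responses.*

So on $\mathcal F$, even an estimator that is told which models are noisy gains at most a constant factor over raw stress.

### 4.4 Influence of badly measured models

The loss $L$ includes the errors of the badly measured models themselves. We now ask how much they distort the others. Lemma 2 gives a bound of order $\sqrt\varepsilon$, which is not optimal.

**Theorem 3.** *Let $S$ have density $1-\varepsilon\ge1/2$, and let $y$ be a configuration on $S$ in $\mathbb R^d$ of diameter at most $1$. The following hold with $C_d$ depending only on $d$.*

*(i) In the setting of Section 3, suppose that $\Delta=\rho(y)$ on $S$ and that $|\xi_i|\le1$ for $i\in S$. Put $\xi_S^2=\operatorname{av}_i|\xi_i|^2$. Whatever the responses of the models outside $S$,*
$$\|\rho(\widehat\psi)-\Delta\|_S\le C_d\,(\xi_S+\varepsilon).$$

*(ii) If $D$ is any metric on $[n]$ with $D\le3$ on $S$, and $x\in\mathrm{MDS}(D)$, then*
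$$\|\rho(x)-\rho(y)\|_S\le C_d\,\big(\|D-\rho(y)\|_S+\varepsilon^{2/3}\big).$$

Both bounds are deterministic. They involve no eigenvalue condition, so $y$ may lie in or near a proper subspace of $\mathbb R^d$.

## 5 Examples

### 5.1 The earlier condition is not sufficient

Take any $P$ on a compact $\mathcal M\subset\mathbb R^s$. Let all responses be independent, with model $i$ answering query $j$ according to
$$N\big(\sqrt{2j-1}\,\phi_i,\ (i/s)I_s\big).$$
Since $\sum_{j\le m}(2j-1)=m^2$, we have $\Delta=\Delta^\infty$. Also $\bar\gamma_i=i=o(r)$ for every fixed $i$. But if $n\ge2mr$, then $\eta\ge1/2$. By Theorem 1(ii), no subsequence is consistent for any population embedding.

Theorem 5 of [1] states its conclusion as an integral over a pair of latent positions. Read as an average over pairs of models, it fails in this example. The reason is that convergence at each fixed pair of indices does not control a typical pair.

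If the models are themselves i.i.d., including their response laws, then the hypotheses of [1] give $\eta\to^P0$ and $L(\Delta,\Delta^\infty)\to^P0$ by bounded convergence. For unique $h$, Theorem 1(i) then restores consistency in $L$, with no uniform integrability needed.

### 5.2 The earlier condition is not necessary

By Theorem 1(i), it is enough that $\bar\gamma_i=o(mr)$ uniformly outside a set of $o(n)$ models.

Classical scaling tolerates no such exceptional set. Let $n\ge d+2$, and let $e_1,\dots,e_d$ be orthonormal and orthogonal to all $\theta_i$. Set $\xi_k=tg_ke_k$ for $k\le d$, with $g_k$ independent standard normal, and $\xi_i=0$ for $i>d$. Then $\eta\le d/n$ for every $t$.

Classical scaling projects the $z_i$ onto the top $d$ eigenvectors of their empirical covariance. As $t\to\infty$, this covariance divided by $t^2$ tends almost surely to a matrix with range $\mathrm{span}(e_1,\dots,e_d)$. The projection therefore tends to the projection onto that span, and all $n-d$ noiseless models collapse to one point.

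### 5.3 Both exponents in Theorem 3 are optimal

In the next theorem, $S$ has density $1-\varepsilon$ and is divided equally among all but one of the points of a finite metric space. Every index outside $S$ sits at the remaining point, and $D$ is the induced metric.

**Theorem 4.** *There is $c_d>0$ such that the following hold for $0<\varepsilon\le c_d$ and every $x\in\mathrm{MDS}(D)$.*

*(i) For the regular simplex with $d+2$ vertices and unit edges, $\|\rho(x)-D\|_S\ge c_d\,\varepsilon$.*

*(ii) For the four-cycle with edges of length $1/2$, and $d\ge2$, $\|\rho(x)-D\|_S\ge c_d\,\varepsilon^{2/3}$.*

In both cases $D$ restricted to $S$ is realized in $\mathbb R^d$ with diameter $1$. The simplex is Euclidean, so (i) matches Theorem 3(i) with $\xi_S=0$. The four-cycle is the disagreement rate between the four ways of answering two yes/no queries. Thus the linear bound fails if the Frobenius distance of [1] is replaced by the average distance per query.

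## 6 Discussion

Consistency of a large DKPS is decided by the noise of a typical model, and $\eta$ measures this exactly. The triangle inequality alone limits the influence of the exceptional models. Euclidean structure improves that influence from $\varepsilon^{2/3}$ to $\varepsilon$.

Several limitations remain. As in [1], we treat global minimizers of stress. The loss $L$ is truncated, since a single very noisy model can make an untruncated loss arbitrarily large. The rates in Theorems 2 and 3 assume a $d$-dimensional true geometry, although Theorem 1 does not. Finally, $\mathcal F$ constrains only the average variance of each model, as [1] does. If the noise is known to be spread evenly over independent queries, Theorem 1(ii) still applies to $\widehat\psi$, but Theorem 2 does not exclude a better estimator.

## A Proofs of lemmas and theorems

### A.1 Population embeddings

**Proof of Lemma 1.** A minimizing sequence, centered in $x$, has bounded second moments and is therefore tight. The integrand is continuous and nonnegative, so $\sigma$ is weakly lower semicontinuous. Hence the minimum is attained.

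Let $\pi$ be a centered minimizer. Following the majorization argument of [10], put
$$T(\phi,x)=\int|\phi-\phi'|\,u(x-x')\,d\pi(\phi',x').$$
By antisymmetry $T$ has mean zero, and
$$\sigma(\pi)=\iint|\phi-\phi'|^2+2\int|x|^2-4\int\langle x,T\rangle .$$
Since $|T-T'|\ge\langle T-T',u(x-x')\rangle$, the law of $(\phi,T)$ has stress at most
$$\iint|\phi-\phi'|^2-2\int|T|^2=\sigma(\pi)-2\int|x-T|^2 .$$
So $x=T$, and hence $|x|\le\operatorname{diam}\mathcal M$, almost surely.

Let $h(\phi)=\mathbb E[x\mid\phi]$. If $\pi$ is not carried by the graph of $h$, then some coordinate, say $x^1$, has conditional variance at least $c>0$ on a set of positive $P$-measure. For any $a>0$, this set has a subset $A$ of positive measure and diameter at most $a$. The signed measure $\nu=1_A(\phi)(x^1-h^1(\phi))\,\pi$ has bounded density and zero first marginal. Thus $\pi\pm t\nu$ is admissible for small $t$. Expanding the square gives
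$$\frac{\sigma(\pi+t\nu)+\sigma(\pi-t\nu)-2\sigma(\pi)}{2t^2}=-2\Big|\int x\,d\nu\Big|^2-2\iint|x-x'||\phi-\phi'|\,d\nu\,d\nu .$$
This is at most $(-2c^2+Ca)P(A)^2$, with $C$ independent of $a$. It is negative for small $a$, contradicting minimality. ∎

### A.2 A subset of the models

**Proof of Lemma 2.** Write $\rho=\rho(x)$.

(a) Center $y$, so that $\operatorname{av}_i|y_i|^2=\frac12\|\rho(y)\|_S^2$. Choose $j\in S$ and one sign uniformly at random. Move every $i\in S$ to $x_j\pm y_i$, and leave the other points fixed.

Fix $k\notin S$. Averaged over the sign, $|x_j\pm y_i-x_k|^2$ equals $\rho_{jk}^2+|y_i|^2$, and $|x_j\pm y_i-x_k|$ is at least $\rho_{jk}$. The expected increase in $\operatorname{av}_i(\rho_{ik}-D_{ik})^2$ is therefore at most
$$\operatorname{av}_i|y_i|^2+2\operatorname{av}_i(\rho_{ik}D_{ik})-2(\operatorname{av}_j\rho_{jk})(\operatorname{av}_iD_{ik}).$$
The last two terms sum to $\operatorname{av}_{i,j}(\rho_{ik}-\rho_{jk})(D_{ik}-D_{jk})$. By the triangle inequalities for $\rho$ and $D$, this is at most $\langle\rho,D\rangle_S$. The total stress cannot decrease, so
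$$0\le p^2\big(\|\rho(y)-D\|_S^2-\|\rho-D\|_S^2\big)+2p(1-p)\big(\tfrac12\|\rho(y)\|_S^2+\langle\rho,D\rangle_S\big).$$
This is the first claim. Taking $y=0$ gives $\|\rho\|_S^2\le(2/p)\langle\rho,D\rangle_S$, and Cauchy–Schwarz gives the second.

(b), (c) For any configuration $y$ on $[n]$, compare the stress at $x$ with the average of the stresses at $x+y$ and $x-y$. The parallelogram law and the inequality $\frac12(|a+b|+|a-b|)\ge\max\{|a|,|b|\}$ give
$$2\big\langle(\rho(y)-\rho)_+,D\big\rangle_{[n]}\le\|\rho(y)\|_{[n]}^2\le\frac2n\sum_i|y_i|^2 .$$
Fix a unit vector $e$. Taking $y_k=te$ and all other $y_i=0$ proves (c).

For (b), take $y_i=\pm te$ with independent uniform signs on $S$, and $y_i=0$ elsewhere. Averaging over the signs gives $t\langle\mathbf 1,D\rangle_S-\langle\rho,D\rangle_S\le t^2/p$. Now set $t=p\langle\mathbf 1,D\rangle_S/2$. ∎

### A.3 Growing set of models

**Lemma 3.** *Let $A$ be a metric on $[n]$, and let $0\le B_{ij}\le K$ for all $i,j$. There is a set of density at least $1-2L(A,B)$ on which $A\le2K+2$. Any subset $U$ of it with density $p>0$ satisfies $\|A-B\|_U^2\le(2K+2)^2L(A,B)/p^2$.*

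**Proof.** Keep those $i$ for which $A_{ij}\le K+1$ for more than half of all $j$. Each discarded row contributes at least $1/(2n)$ to $L(A,B)$. Any two kept indices share such a $j$, so their distance is at most $2K+2$. For kept pairs, $(A_{ij}-B_{ij})^2\le(2K+2)^2\min\{1,(A_{ij}-B_{ij})^2\}$. ∎

**Proof of Theorem 1.** Put $W=\rho(\psi)$, which is bounded by Lemma 1. Almost surely, the empirical law of $(\phi_i,\psi_i)$ converges weakly to the law of $(\phi,h(\phi))$. Fix such a sequence. Then
$$\|W-\Delta^\infty\|_{[n]}^2\to\sigma_*,\qquad\langle W,\Delta^\infty-W\rangle_{[n]}\to0. \tag{1}$$
The second limit holds because the stress of $th$ is minimized at $t=1$.

**(i)** Since $|D_{ij}-\Delta_{ij}|\le|\xi_i|+|\xi_j|$, we have $\mathbb EL(D,\Delta)\le4\eta$. Hence $L(D,\Delta^\infty)\to^P0$. It therefore suffices to show that $L(\rho(x),W)\to0$ for $x\in\mathrm{MDS}(D)$, along any deterministic sequence of metrics $D$ with $L(D,\Delta^\infty)\to0$.

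Lemma 3 gives sets $S$ of density tending to $1$ on which $D$ is bounded and $\|D-\Delta^\infty\|_S\to0$. Apply Lemma 2(a) with $y=\psi$. It shows that $\|\rho(x)\|_S$ is bounded and, by (1), that
$$\|\rho(x)-\Delta^\infty\|_S^2\le\sigma_*+o(1).$$

Center $x$ on $S$. The empirical laws of $(\phi_i,\psi_i,x_i)$, $i\in S$, are then tight. Any weak limit is the law of a triple $(\phi,h(\phi),X)$ with $\phi\sim P$. By lower semicontinuity, the law of $(\phi,X)$ minimizes $\sigma$. By Lemma 1 and uniqueness, two independent copies satisfy $|X-X'|=|h(\phi)-h(\phi')|$ almost surely. The integrand of $L$ is bounded and continuous, so $L(\rho(x),W)\to0$.

**(ii)** The plan is to show that noise inflates the dissimilarities, so that dilating the embedding would lower its stress. Write $\rho=\rho(\widehat\psi)$. Suppose that $L(\rho,W)\to^P0$ and $\eta\ge2b>0$ along a subsequence.

By Lemma 3 there are a constant $B$, deterministic sets $T$, and random sets $S\subset T$ such that:

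- the densities of $T$ and $S$ tend to $1$, the latter in probability;
- $W,\Delta^\infty\le B$ everywhere, $\Delta\le B$ on $T$, and $\rho\le B$ on $S$;
- $\|\Delta-\Delta^\infty\|_T\to0$ and $\|\rho-W\|_S\to^P0$.

Below, $C$ depends only on $B$ and $\kappa$. For $i\ne j$, Jensen's inequality and Assumption 2 give
$$\mathbb ED_{ij}\ge\Delta_{ij},\qquad\mathbb ED_{ij}\ge\kappa\sqrt{v_i}-\Delta_{ij},\qquad\mathbb ED_{ij}^2=\Delta_{ij}^2+v_i+v_j. \tag{2}$$

*Step 1: dilation gains little.* Let $U\subset S$ have $\lambda_U:=(n-|U|)/|U|\le1/4$. For $0<t\le1$, Lemma 2(a) with $y=(1+t)\widehat\psi$ gives
$$2t\langle\rho,D-\rho\rangle_U\le t^2B^2+\lambda_U\big(4B^2+2\langle\rho,D\rangle_U\big).$$
The case $t=1$ gives $\langle\rho,D\rangle_U\le3B^2$. Substituting this back, and also into Lemma 2(b), we obtain
$$2t\langle\rho,D-\rho\rangle_U\le t^2B^2+10B^2\lambda_U,\qquad\langle\mathbf 1,D\rangle_U\le4B. \tag{3}$$

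*Step 2: few models have large variance.* Let $K\ge(2B/\kappa)^2$. Suppose $i\ne j$ lie in $T$ and $v_i>K$, and put $v=\max\{v_i,v_j\}$. By (2), $\mathbb ED_{ij}\ge\kappa\sqrt v/2$ and $\mathbb ED_{ij}^2\le3v$. The Paley–Zygmund inequality gives
$$\mathbb P\big(D_{ij}\ge\kappa\sqrt K/4\big)\ge\kappa^2/48 .$$
On the other hand, by (3) with $U=S$, the expected fraction of pairs with $D_{ij}\ge\kappa\sqrt K/4$ is at most $C/\sqrt K+o(1)$. So $T_K=\{i\in T:v_i\le K\}$ has density at least $1-C/\sqrt K-o(1)$.

*Step 3: concentration.* Fix $K$, and let $U\subset T_K$ be deterministic with density bounded away from zero. Replacing $z_i$ by $z_i'$ changes $\langle W,D\rangle_U$ by at most $2B|z_i-z_i'|/|U|$. By the Efron–Stein inequality, its variance is at most $4B^2K/|U|$. The same argument applies to $\langle\mathbf 1,D\rangle_U$. Also $\|D\|_U=O_P(1)$ by (2). By Cauchy–Schwarz, we may therefore replace $U$ by $U\cap S$ and $W$ by $\rho$ at a cost of $o_P(1)$. This gives
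$$\begin{aligned}\langle\rho,D\rangle_{U\cap S}&=\langle W,\mathbb ED\rangle_U+o_P(1),\\ \langle\mathbf 1,D\rangle_{U\cap S}&=\langle\mathbf 1,\mathbb ED\rangle_U+o_P(1),\\ \|\rho\|^2_{U\cap S}&=\|W\|_U^2+o_P(1).\end{aligned} \tag{4}$$

*Step 4: the inflation is bounded below.* Since $\eta\ge2b$, at least a fraction $b$ of the models have $v_i\ge b$. By Step 2, fix $K_0$ such that $T_{K_0}$ eventually has density at least $1-b/2$. Partition $\mathcal M$ into finitely many cells of diameter at most $a=\kappa\sqrt b/4$. By the pigeonhole principle, there are $\beta>0$ and deterministic sets $A\subset T_{K_0}$ of density at least $\beta$ on which $v_i\ge b$ and $\Delta^\infty\le a$.

By (2), $\langle\mathbf 1,\mathbb ED\rangle_A\ge3a-o(1)$. Lemma 2(b) on $A\cap S$, together with (4), then gives $\langle W,\mathbb ED\rangle_A\ge2\beta a^2-o(1)$. Since $\mathbb ED\le(B^2+2K_0)^{1/2}$ on $A$, it follows that $\liminf\langle W,\mathbf 1\rangle_A>0$. Using (2) again,
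$$\langle W,\mathbb ED-\Delta\rangle_A\ge\langle W,4a\mathbf 1-2\Delta\rangle_A\ge2a\langle W,\mathbf 1\rangle_A-o(1).$$
Every entry of $\mathbb ED-\Delta$ is nonnegative. Hence there is $c>0$, independent of $K\ge K_0$, such that eventually $\langle W,\mathbb ED-\Delta\rangle_{T_K}\ge c$.

*Step 5: contradiction.* Let $K$ be large. By (1) and Step 2, $\langle W,\Delta-W\rangle_{T_K}\ge-C/\sqrt K-o(1)$. Step 4 and (4) then give
$$\langle\rho,D-\rho\rangle_{T_K\cap S}\ge c-C/\sqrt K-o_P(1).$$
Now (3) with $U=T_K\cap S$ yields $2tc\le t^2B^2+C/\sqrt K$ for every $t\in(0,1]$. Letting $K\to\infty$ and then taking $t$ small contradicts $c>0$. ∎

### A.4 A lower bound for all estimators

**Proof of Theorem 2.** The lower bound is an Assouad-type argument. Put $b_i^2=\min\{1,\Gamma_i/(mr)\}$, and let the $\omega_i$ be independent and uniform on $\{0,1\}$. The first coordinate of the response of model $i$ to the first query is $N(m\omega_ib_i,\,m\Gamma_i)$. All other coordinates and responses are zero. Each such collection lies in $\mathcal F$ and has $\Delta_{ij}=|\omega_ib_i-\omega_jb_j|$. The independent variables $z_i\sim N(\omega_ib_i,\Gamma_i/(mr))$ are sufficient.

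Fix $i\ne j$ with $b_i>0$. With probability $1/2$ we have $\omega_j=0$, and then $\Delta_{ij}=\omega_ib_i$. The two possible means of $z_i$ are at most one standard deviation apart, so every test for $\omega_i$ errs with probability at least $\Phi(-1/2)>0.3$. Hence, given $\omega_j=0$, we have $|\widehat A_{ij}-\Delta_{ij}|\ge b_i/2$ with probability at least $0.3$. The Bayes risk is therefore at least
$$\frac{n-1}n\cdot\frac{0.3}8\,\eta_\Gamma\ge\frac{\eta_\Gamma}{60}.$$

For the upper bound, put $\zeta=n^{-1}\sum_i\min\{1,|\xi_i|^2\}$, so that $\mathbb E\zeta\le\eta_\Gamma$. We show that $L(\rho(\widehat\psi),\Delta)\le C\zeta$. This is trivial if $\zeta>1/2$.

Otherwise $S=\{i:|\xi_i|\le1\}$ has density at least $1-\zeta$, so $\lambda\le2\zeta$. On $S$ we have $D\le3$ and $\|D-\Delta\|_S^2\le8\zeta$. Lemma 2(a), with $y$ realizing $\Delta$, gives $\|\rho(\widehat\psi)\|_S\le12$ and
$$\|\rho(\widehat\psi)-D\|_S^2\le8\zeta+2\zeta(1+72).$$
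Hence $\|\rho(\widehat\psi)-\Delta\|_S^2\le324\zeta$. Pairs outside $S\times S$ contribute at most $2\zeta$ to $L$. ∎

### A.5 Influence of badly measured models

**Proof of Theorem 3.** Constants $C$ depend only on $d$. In case (i), put $x=\widehat\psi$ and note that $D\le3$ on $S$. Steps 1–3 apply to both cases.

Write $\rho=\rho(x)$ and $\alpha=\|\rho-\rho(y)\|_S$. Lemma 2(a) gives $\|\rho\|_S\le12$. So $\alpha\le13$, and we may assume that $\varepsilon$ is below a small constant.

Center $x$ and $y$ on $S$. Then $|y_i|\le1$ and $\operatorname{av}_i|x_i|\le9$. Let $\tau^2$ be the least eigenvalue of $\operatorname{av}_iy_iy_i^T$, and choose coordinates in which the last axis is a corresponding eigenvector. Apply an orthogonal map to $x$ so that $\operatorname{av}_ix_iy_i^T$ is symmetric and positive semidefinite. Put $\delta_i=y_i-x_i$ and $\delta^2=\operatorname{av}_i|\delta_i|^2$.

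*Step 1: the outside points exert a small total force.* For $k\in[n]$, let $a_k=1+\max_{i\in S}D_{ik}$. By the triangle inequality, $D_{ik}\ge a_k-4$ for $i\in S$, and $|D_{kl}-a_l|\le a_k$ for all $k,l$.

Apply Lemma 2(c) with $t=2(|x_k|+9)\ge2\operatorname{av}_i\rho_{ik}$, keeping only the terms in $S$. This gives $a_k\le4+2t$, so
$$a_k\le C(1+|x_k|). \tag{5}$$
Letting $t\to0$ in Lemma 2(c) shows that $\rho_{kl}=0$ forces $D_{kl}=0$. So the stress is differentiable at $x$, as in [11]. Define
$$f_{kl}=(\rho_{kl}-D_{kl})\,u(x_k-x_l)=x_k-x_l-D_{kl}\,u(x_k-x_l),\qquad F_k=\frac1n\sum_{l\notin S}f_{kl}.$$
Stationarity in $x_k$ reads
$$(1-\varepsilon)\operatorname{av}_if_{ki}+F_k=0. \tag{6}$$

We compare $F_k$ with $F=n^{-1}\sum_{l\notin S}\big(-x_l-a_lu(-x_l)\big)$, which does not depend on $k$. We have
$$|u(x_k-x_l)-u(-x_l)|\le\min\{2,\,2|x_k|/|x_l|\}.$$
By (5), $a_l$ times this quantity is at most $C(1+|x_k|)$. Therefore $|F_k-F|\le C\varepsilon(a_k+|x_k|)$.

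Average (6) over $k\in S$. The first term vanishes by antisymmetry, so $\operatorname{av}_kF_k=0$ and hence $|F|\le C\varepsilon$. Thus $|F_k|\le C\varepsilon(a_k+|x_k|)$ for every $k$. Since $x$ is centered on $S$, (6) also gives $|x_k|\le a_k+2|F_k|$. For small $\varepsilon$ we conclude that
$$|x_k|\le2a_k,\qquad|F_k|\le C\varepsilon a_k\qquad(k\in[n]). \tag{7}$$
In particular, $|x_i|\le8$ and $|F_i|\le C\varepsilon$ for $i\in S$.

*Step 2: alignment inequalities.* We claim that
$$\delta^2\le C\alpha,\qquad\tau\delta\le C\alpha,\qquad\|\operatorname{av}_i\delta_iy_i^T\|_F\le C\alpha. \tag{8}$$
The underlying matrix inequalities are standard in low-rank estimation [12], and we include the argument.

Let $X$ and $Y$ have rows $x_i/\sqrt{|S|}$ and $y_i/\sqrt{|S|}$ for $i\in S$. Put $H=Y-X$ and $Z=Y+X$. Double centering the squared distances, which are bounded on $S$, gives $\|YY^T-XX^T\|_F\le C\alpha$. We have $YY^T-XX^T=\frac12(HZ^T+ZH^T)$, and $Z^TH$ is symmetric. Hence
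$$2\|YY^T-XX^T\|_F^2=\operatorname{tr}(H^TH\,Z^TZ)+\|Z^TH\|_F^2 .$$
Since $X^TY\succeq0$, both $Z^TZ\succeq H^TH$ and $Z^TZ\succeq Y^TY$. So $\|H^TH\|_F$ and $\|HY^T\|_F$ are at most $C\alpha$.

Now $\delta^2\le\sqrt d\,\|H^TH\|_F$ and $\tau\delta\le\|HY^T\|_F$. Finally, $Y^TH$ is symmetric, so $\|Y^TH\|_F^2=\operatorname{tr}((HY^T)^2)\le\|HY^T\|_F^2$. This proves (8).

*Step 3: comparison with $y$.* Put $V_k(w)=n^{-1}\sum_{l\notin S}(|w-x_l|-D_{kl})^2$. The inequality $|w-x_l|\ge\langle w-x_l,u(x_k-x_l)\rangle$ gives
$$V_k(w)-V_k(x_k)\le2\langle F_k,w-x_k\rangle+\varepsilon|w-x_k|^2. \tag{9}$$
Replacing $x$ by $y$ on $S$ cannot lower the stress. Hence
$$(1-\varepsilon)\big(\|\rho-D\|_S^2-\|\rho(y)-D\|_S^2\big)\le2\operatorname{av}_i\big(V_i(y_i)-V_i(x_i)\big).$$
With (9), this yields
$$\alpha^2\le C\big(\|D-\rho(y)\|_S^2+\varepsilon\delta^2+|\operatorname{av}_i\langle F_i,\delta_i\rangle|\big). \tag{10}$$
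By (7), (8) and $\delta\le9$, the last two terms are at most $C\varepsilon\delta\le C\varepsilon\sqrt\alpha$. This proves (ii).

*Step 4: in the Euclidean case, each outside point is fitted well.* Choose orthonormal coordinates, adding zero coordinates if necessary, in which $\theta_i=(y_i,0)$ for $i\in S$. Fix $k\notin S$, and put $D_k(y)=|(y,0)-z_k|$ for $y\in\mathbb R^d$. Then $|D_k(y_i)-D_{ik}|\le|\xi_i|$ and $\big||z_k|-a_k\big|\le3$.

Let $w\in\mathbb R^d$ have the same first $d-1$ coordinates as $z_k$, and the same norm. Then $|y-w|=D_k(y)$ whenever the last coordinate of $y$ is zero. Both sides are $1$-Lipschitz in $y$, and the last coordinates of the $y_i$ have mean square $\tau^2$. Therefore
$$\big(\operatorname{av}_i(|x_i-w|-D_{ik})^2\big)^{1/2}\le\delta+2\tau+\xi_S .$$

Moving $x_k$ to $w$ cannot lower the stress. The term $l=k$ in $V_k$ is nonnegative and vanishes at $x_k$, so we may include it in the comparison:
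$$(1-\varepsilon)\operatorname{av}_i(\rho_{ik}-D_{ik})^2\le(1-\varepsilon)\operatorname{av}_i(|x_i-w|-D_{ik})^2+V_k(w)-V_k(x_k).$$
By (7) and (9), $V_k(w)-V_k(x_k)\le C\varepsilon a_k^2$. With $\omega=\tau+\delta+\xi_S+\sqrt\varepsilon$, we obtain
$$\big(\operatorname{av}_i(\rho_{ik}-D_{ik})^2\big)^{1/2}\le Ca_k\omega. \tag{11}$$

*Step 5: a distant point exerts an almost affine force.* We claim that for each $k\notin S$,
$$|\operatorname{av}_i\langle f_{ik},\delta_i\rangle|\le C(\alpha+\delta\omega). \tag{12}$$
If $a_k$ is at most a fixed constant, this follows from (11) and Cauchy–Schwarz.

Otherwise, by (5) and (7), both $|y-x_k|$ and $D_k(y)$ lie between $a_k/C$ and $Ca_k$ on the ball $|y|\le8$. On this ball, factor
$$f(y):=\big(|y-x_k|-D_k(y)\big)\,u(y-x_k)=\ell(y)G(y),$$
where
$$\ell(y)=|y-x_k|^2-D_k(y)^2,\qquad G(y)=\frac{u(y-x_k)}{|y-x_k|+D_k(y)} .$$
Because $D_k$ is a Euclidean distance, $\ell$ is affine. It satisfies $|\ell|\le Ca_k^2$ and $|\nabla\ell|\le Ca_k$. Also $|G|\le C/a_k$, and $G$ is $(C/a_k^2)$-Lipschitz. In particular $f$ is $C$-Lipschitz. It follows that
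$$|f_{ik}-f(y_i)|\le C|\delta_i|+|\xi_i|,$$
$$|f(y_i)-\ell(y_i)G(0)|\le\frac{C|\ell(y_i)|}{a_k^2}\le\frac C{a_k}\big(|\rho_{ik}-D_{ik}|+|\delta_i|+|\xi_i|\big).$$
By (11), the root mean square of $f_{ik}-\ell(y_i)G(0)$ over $i\in S$ is at most $C\omega$. For the affine part, $\operatorname{av}_i\delta_i=0$ and (8) give
$$\big|\operatorname{av}_i\ell(y_i)\langle G(0),\delta_i\rangle\big|=\big|G(0)^T(\operatorname{av}_i\delta_iy_i^T)\nabla\ell\big|\le C\alpha .$$
This proves (12).

Summing (12) over $k\notin S$ gives $|\operatorname{av}_i\langle F_i,\delta_i\rangle|\le C\varepsilon(\alpha+\delta\omega)$. By (8),
$$\delta\omega\le\tau\delta+2\delta^2+\xi_S^2+\varepsilon\le C\alpha+\xi_S^2+\varepsilon .$$
Since $\|D-\rho(y)\|_S\le2\xi_S$, inequality (10) becomes $\alpha^2\le C(\xi_S^2+\varepsilon\alpha+\varepsilon^2)$. This proves (i). ∎

### A.6 Optimality of the exponents

**Proof of Theorem 4.** Let $y$ realize $D$ on $S$, and let $D_i$ be the distance from $i\in S$ to the remaining point. For a configuration $x'$ on $S$, put
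$$R(x')=\min_{w\in\mathbb R^d}\operatorname{av}_i(|x_i'-w|-D_i)^2 .$$
The indices outside $S$ have mutual dissimilarity zero, so it is optimal to place them all at one minimizing $w$. Hence the restriction of $x$ to $S$ minimizes
$$J(x')=\|\rho(x')-\rho(y)\|_S^2+2\lambda\big(R(x')-R(y)\big),\qquad\lambda=\frac\varepsilon{1-\varepsilon}.$$

Define $\alpha$, $\delta$ and $\tau$ as in the preceding proof, so that (8) holds for small $\varepsilon$. The function $\sqrt R$ is invariant under rigid motions and is $1$-Lipschitz in root mean square displacement. Therefore $R(x)\ge R(y)-C\delta$, and
$$\min J=J(x)\ge-C\lambda\delta. \tag{13}$$
Below, $c$ denotes positive constants depending only on $d$.

(i) There are no $d+2$ points at mutual distance $1$ in $\mathbb R^d$, so $R(y)>0$. At an optimal $w$ for $y$, some group in $S$ has a nonzero residual. Move that group a small distance $t$ toward or away from $w$, so as to reduce the residual. The resulting configuration has $J\le t^2-c\lambda t$.

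Taking $t$ to be a small multiple of $\lambda$ gives $\min J\le-c\lambda^2$. By (13), $\delta\ge c\lambda$. Here $y$ is a full-dimensional regular simplex, so $\tau\ge c$. Then (8) gives $\alpha\ge c\varepsilon$.

(ii) Rescale the edges to length $1$, which changes only the constants. The three groups of $y$ lie at $-e,0,e$ for a unit vector $e$, with $D_i=1,2,1$ respectively. An optimal $w$ for $y$ minimizes
$$Q(w)=(|w+e|-1)^2+(|w|-2)^2+(|w-e|-1)^2 .$$
We locate it by three comparisons.

- At a unit vector orthogonal to $e$, $Q=2(\sqrt2-1)^2+1<1.35$.
- At $w=\pm te$, $Q$ equals $2t^2+(t-2)^2$ for $0\le t\le1$ and $t^2+2(t-2)^2$ for $t\ge1$. So $Q\ge8/3$ on the line $\mathbb Re$.
- If $|w|\ge2$, one of $|w\pm e|$ is at least $\sqrt5$, so $Q>1.5$.

Hence an optimal $w$ has $|w|<2$ and a nonzero component $w^\perp$ orthogonal to $e$.

Move the middle group to $-t\,u(w^\perp)$. Its distance to $w$ increases at a positive rate, so $R$ decreases by at least $ct$ for small $t$. The distances within $S$ change by at most $\sqrt{1+t^2}-1\le t^2$. The resulting configuration has $J\le t^4-c\lambda t$.

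Taking $t$ to be a small multiple of $\lambda^{1/3}$ gives $\min J\le-c\lambda^{4/3}$. By (13), $\delta\ge c\lambda^{1/3}$. Then (8) gives $\alpha\ge c\delta^2\ge c\varepsilon^{2/3}$. ∎
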